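# Optimal Importance Sampling for Nonlinear Models, Without Knowing the Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

Rajmohan and Roosta showed that a nonlinear least-squares model with $p$ parameters can be trained, up to an additive error, on $\widetilde{\mathcal O}(p^2/(\beta\varepsilon^2))$ sampled points. Their theorem must be supplied with a distribution that dominates the nonlinear scores within a factor $\beta$ at every parameter. We remove this requirement and determine the optimal sample size. Their additive guarantee needs only $\mathcal O(p/\varepsilon^2)$ points. For leverage scores, a purely relative guarantee needs $\Theta(\varepsilon^{-2}pk\log(2\kappa/k))$ points, where $\kappa$ is a normalized Lipschitz constant and $k=\min\{(p+1)/\beta,\kappa\}$. The lower bound covers arbitrary weighted subsets, provided $k/\varepsilon$ is not exponentially large in $p$. The upper bound is attained by an iterative procedure that never sees the scores: it trains on a sample and moves its distribution toward the resulting losses. For any nonnegative loss, the same procedure needs only $\mathcal O(1/\varepsilon)$ times as many points per subproblem as the best distribution needs to approximate the objective uniformly.

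## 1. Introduction

Fitting a model to $n$ data points usually means solving

$$
\min_{\theta\in\mathcal C}\Big\{\mathcal L(\theta)=\sum_{i=1}^n\ell_i(\theta)\Big\},\qquad \ell_i(\theta)=\ell(f_i(\theta))\ge0. \tag{1}
$$

Here $f_i$ is the residual at the $i$th point, each $\ell_i$ is continuous, and $\mathcal C\subset\mathbb R^p$ is a compact subset of a ball of radius $R$. Nonlinear least squares is the case $\ell(t)=t^2$. Let $\theta^\star$ solve (1), and put $\mathcal L^\star=\mathcal L(\theta^\star)$.

Importance sampling draws a multiset $\mathcal S$ of $s$ independent indices from a distribution $q$ and computes

$$
\theta^\star_{\mathcal S}\in\arg\min_{\theta\in\mathcal C}\mathcal L_{\mathcal S}(\theta),\qquad \mathcal L_{\mathcal S}(\theta)=\sum_{i\in\mathcal S}\frac{\ell_i(\theta)}{sq_i}. \tag{2}
$$

Given a positive error scale $\Gamma\ge\mathcal L^\star$, we ask for

$$
\mathcal L(\theta^\star_{\mathcal S})\le\mathcal L^\star+\varepsilon\Gamma. \tag{3}
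$$

The choice $\Gamma=\mathcal L^\star$ gives a relative guarantee.

Rajmohan and Roosta (2025) defined parameter-dependent scores $\tau_i(\theta)$ through a nonlinear adjoint operator. Their main theorem assumes the squared loss and a known distribution $\tau$ with

$$
\beta\,\tau_i(\theta)\le\tau_i\qquad\text{for all $i$ and all }\theta\in\mathcal C. \tag{4}
$$

From $\mathcal O\big((p\log(p/\delta)+p^2\log(p/\varepsilon))/(\beta\varepsilon^2)\big)$ samples, it gives (3) with probability $1-\delta$. The scale implicit in their proof is $\Gamma=\mathcal L^\star+R\Lambda$, where $\Lambda$ is the largest Lipschitz constant of a sampled loss.

This leaves two questions. Is the quadratic dependence on $p$ necessary? And how should one sample when $\tau$ is unavailable? Their constructions of $\tau$ are specific to two model families, and a direct computation would require $n$ nonconvex maximizations over the full dataset.

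**Contributions.**

1. We attain the sample sizes stated in the abstract without knowing $\tau$, for any nonnegative loss (Theorem 3.2(a)). The procedure only solves problems of the form (2) and evaluates the losses at their solutions. Neither the size nor the number of these problems depends on $n$. If $\tau$ is known, one problem suffices (Theorem 3.1).
2. With no assumption on the model, the same procedure competes with every importance sampling distribution, at the cost of a factor $\mathcal O(1/\varepsilon)$ in sample size (Theorem 3.2(b)).
3. Under (4), our sample size is optimal up to a constant factor among all weighted subsets (Theorem 3.3). Thus $p^2/\beta$ is unnecessary for the original additive guarantee and necessary for a relative one.

**Notation.** Sampling distributions are probability vectors with positive entries. We write $\|\cdot\|$ for the Euclidean norm, $x_+=\max\{x,0\}$, and $\mathbf 1$ for the all-ones vector. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences. Logarithms are natural unless marked otherwise.

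## 2. Background and Related Work

**Importance Sampling in Linear Models.** Leverage score sampling preserves a linear least-squares objective with $\mathcal O(p\log p/\varepsilon^2)$ rows (see Woodruff, 2014). Related results cover $\ell_r$ losses (Cohen and Peng, 2015), generalized linear models (Jambulapati et al., 2024), and regularized classification (Alishahi et al., 2026). Each uses the linear structure to construct its distribution.

**Importance Sampling in Nonlinear Models.** For Lipschitz single-index models with data matrix $\mathbf X$, Gajjar et al. (2024) obtained a constant-factor guarantee from $\widetilde{\mathcal O}(p/\varepsilon^2)$ labels. Li and Tai (2025) improved the factor to $1+\varepsilon$, and In et al. (2026) allowed an unknown link. These bounds include an additive term of order $\varepsilon\|\mathbf X\theta^\star\|^2$. They concern label complexity for one model class, which we do not address.

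For general models, the standard tool is sensitivity sampling (Langberg and Schulman, 2010; Braverman et al., 2016). Given sensitivity bounds with sum $K$, it uses $\mathcal O(\varepsilon^{-2}K\Delta\log K)$ samples, where $\Delta$ is a VC dimension. Lipschitz continuity does not bound $\Delta$ in terms of $p$, but a net argument gives $\mathcal O(\varepsilon^{-2}Kp\log(\kappa/\varepsilon))$. Both results take the sensitivity bounds as input. Theorem 3.1 sharpens the second by standard chaining and peeling (Boucheron et al., 2013), and its case $\kappa=\mathcal O(1)$ is classical. The principal new results are Theorems 3.2 and 3.3.

**Iterative Reweighting.** Solving a sampled problem and then upweighting the points it fits badly goes back to Clarkson (1995) for linear programming. Cohen et al. (2015) refine linear leverage scores iteratively, and Raj et al. (2020) compute local sensitivities from quadratic approximations. Maalouf et al. (2023) give a practical scheme that builds coresets from the losses at successive solutions. Our potential is a smoothed form of the relative entropy used to analyze mixture updates, as in Orseau et al. (2017). We know of no earlier guarantee of the optimal sample size for such a scheme on general nonconvex problems.

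## 3. Nonlinear Approximation: Our Approach

A distribution need not dominate the scores at every parameter. It only has to account for the loss at the parameter that the sampled problem returns. We first prove a deviation bound that makes this precise. We then show that a simple update meets the weaker requirement in most rounds.

### 3.1. From the Adjoint Operator to Loss Profiles

Following Rajmohan and Roosta (2025), the adjoint of $f_i$ is $\mathbf f_i^\star(\theta)=\int_0^1(\nabla f_i)(t\theta)\,\mathrm dt$. The dual matrix $\widehat{\mathbf F}(\theta)\in\mathbb R^{n\times(p+1)}$ has rows $(\mathbf f^\star_i(\theta),f_i(0))$, and it maps $(\theta,1)$ to the residual vector $(f_i(\theta))_i$. Let $\mathbf P(\theta)$ be the orthogonal projector onto its column space. The nonlinear leverage scores are

$$
\tau_i(\theta)=\mathbf P_{ii}(\theta)/\operatorname{rank}\widehat{\mathbf F}(\theta).
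$$

The nonlinear norm scores are the normalized squared row norms of $\widehat{\mathbf F}(\theta)$.

**Definition 3.1 (Loss Profile).** The loss profile at $\theta$ is the probability vector $\pi_i(\theta)=\ell_i(\theta)/\mathcal L(\theta)$. It is uniform if $\mathcal L(\theta)=0$.

**Definition 3.2 (Dominating Distribution).** Let $K\ge1$ and $\Lambda>0$. A distribution $\tau$ is $(K,\Lambda)$-dominating if, for all $i$ and all $\theta,\theta'\in\mathcal C$,

$$
\ell_i(\theta)\le K\tau_i\mathcal L(\theta),\qquad |\ell_i(\theta)-\ell_i(\theta')|\le\Lambda\tau_i\|\theta-\theta'\|. \tag{5}
$$

The second condition says that every loss sampled from $\tau$ is $\Lambda$-Lipschitz. It therefore holds with the constant $L(f,\mathbf X,R)$ of Rajmohan and Roosta.

**Proposition 3.1.** *For the squared loss, condition (4) for leverage scores implies the first inequality of (5) with $K=(p+1)/\beta$.*

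*Proof.* The residual vector lies in the range of $\mathbf P(\theta)$. By Cauchy–Schwarz, $f_i(\theta)^2\le\mathbf P_{ii}(\theta)\mathcal L(\theta)\le(p+1)\tau_i(\theta)\mathcal L(\theta)$. ∎

Given $K$, $\Lambda$ and $\Gamma$, define

$$
\kappa=1+\frac{R\Lambda}{\Gamma},\quad k=\min\{K,\kappa\},\quad H=p\log\frac{2\kappa}{k},\quad D(\theta)=\max\{\mathcal L(\theta),\Gamma\}.
$$

Since $D(\theta)\le\Gamma+\mathcal L(\theta)-\mathcal L^\star$, for $\varepsilon\in(0,1)$ we have

$$
\mathcal L(\theta)-\mathcal L^\star\le\tfrac\varepsilon2D(\theta)\quad\Longrightarrow\quad\mathcal L(\theta)\le\mathcal L^\star+\varepsilon\Gamma. \tag{6}
$$

### 3.2. Approximation with Known Scores

For later use, we let the sampling distribution $q$ differ from the reference distribution $\tau$. For $\gamma\in(0,1]$, define the adequately sampled rows and their sampling error by

$$
I=\{i:q_i\ge\gamma\tau_i\},\qquad Z(\theta)=\sum_{i\in\mathcal S,\ i\in I}\frac{\ell_i(\theta)}{sq_i}-\sum_{i\in I}\ell_i(\theta). \tag{7}
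$$

**Proposition 3.2.** *Let $\tau$ be $(K,\Lambda)$-dominating, let $B\ge1$ and $\delta\in(0,1)$, and put*

$$
\mathcal G=\Big\{\theta\in\mathcal C:\sum_{i\in I}\frac{\tau_i}{q_i}\ell_i(\theta)\le BD(\theta)\Big\}.
$$

*If $s\ge CB\gamma^{-2}k(H+\log(1/\delta))$, then with probability at least $1-\delta$,*

$$
|Z(\theta)-Z(\theta')|\le\gamma\max\{D(\theta),D(\theta')\}\qquad\text{for all }\theta,\theta'\in\mathcal G.
$$

*If also $\ell_i\le4\kappa\Gamma\tau_i$ on $\mathcal C$ for every $i$, then with the same probability $|Z|\le\gamma D$ on $\mathcal G$.*

*Proof.* See Appendix A.1. ∎

**Theorem 3.1 (Known Scores).** *Let $\tau$ be $(K,\Lambda)$-dominating and let $\varepsilon,\delta\in(0,1)$. If*

$$
s\ge\frac{Ck}{\varepsilon^2}\Big(p\log\frac{2\kappa}{k}+\log\frac1\delta\Big)
$$

*indices are drawn from $\tau$, then (3) holds with probability at least $1-\delta$.*

*Proof.* Apply Proposition 3.2 with $q=\tau$, $B=1$ and $\gamma=\varepsilon/2$. Then $I$ contains every row and $\mathcal G=\mathcal C$. The optimality of $\theta^\star_{\mathcal S}$ gives

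$$
\mathcal L(\theta^\star_{\mathcal S})-\mathcal L^\star\le Z(\theta^\star)-Z(\theta^\star_{\mathcal S})\le\tfrac\varepsilon2D(\theta^\star_{\mathcal S}).
$$

Now use (6). ∎

**Remark 3.1.** For $\Gamma=\mathcal L^\star+R\Lambda$ we have $1\le k\le\kappa\le2$. The conclusion of Rajmohan and Roosta therefore follows from $\mathcal O((p+\log(1/\delta))/\varepsilon^2)$ samples, with no dependence on $\beta$. This includes their norm scores, because $K=1/\min_i\tau_i$ is always admissible.

### 3.3. Approximation with Unknown Scores

Without $\tau$, two tasks remain:

1. Find distributions $q$ whose sampled solutions lie in $\mathcal G$ and carry little loss outside $I$.
2. Compare the sampled and full losses, although $q$ may be poorly suited to $\theta^\star$ itself.

#### 3.3.1. Learning Sampling Scores

**Algorithm 1.** The inputs are a sample size $s$, a step size $\alpha>0$ and a number of rounds $T$. Let $q_1$ be uniform. For $t=1,\dots,T$:

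1. Draw a fresh sample $\mathcal S_t$ of size $s$ from $q_t$, and let $\theta_t$ solve (2).
2. Set $q_{t+1}=\big(q_t+\alpha\,\pi(\theta_t)\big)/(1+\alpha)$.

Return the iterate $\widehat\theta$ with the smallest full loss.

The next proposition is deterministic. It holds for every reference distribution, which is why the algorithm does not need to know one.

**Proposition 3.3.** *Let $\tau$ be any distribution, $\gamma\in(0,1]$ and $T\ge\alpha^{-1}\log(2/\gamma)$. Let $I_t=\{i:q_{t,i}\ge\gamma\tau_i\}$, and suppose that*

$$
0\le\nu_{t,i}\le\min\{\pi_i(\theta_t),\ \gamma\tau_i/\alpha\}.
$$

*In every run, at least $0.99\,T$ rounds satisfy*

$$
\sum_{i\in I_t}\frac{\tau_i}{q_{t,i}}\nu_{t,i}\le800,\qquad\sum_{i\notin I_t}\nu_{t,i}\le800\gamma. \tag{8}
$$

*Proof.* Put

$$
\Phi_t=\sum_i\tau_i\log\Big(\gamma+\frac{q_{t,i}}{\tau_i}\Big),\qquad\chi_t=\sum_i\frac{\tau_i\nu_{t,i}}{q_{t,i}+\gamma\tau_i}.
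$$

We have $\Phi_t\ge\log\gamma$, and Jensen's inequality gives $\Phi_t\le\log2$. By the update rule,

$$
\frac{q_{t+1,i}+\gamma\tau_i}{q_{t,i}+\gamma\tau_i}\ge\frac{1+x_i}{1+\alpha},\qquad x_i=\frac{\alpha\nu_{t,i}}{q_{t,i}+\gamma\tau_i}\in[0,1].
$$

Since $\log(1+x)\ge x/2$ on $[0,1]$, we get $\Phi_{t+1}-\Phi_t\ge\alpha\chi_t/2-\alpha$. Summing over $t$ yields

$$
\sum_t\chi_t\le2T+2\alpha^{-1}\log(2/\gamma)\le4T.
$$

Hence $\chi_t\le400$ in at least $0.99\,T$ rounds. The denominator in $\chi_t$ is at most $2q_{t,i}$ on $I_t$ and at most $2\gamma\tau_i$ outside $I_t$. This gives (8). ∎

#### 3.3.2. Lower Bounding the Sampled Loss

Because losses are nonnegative, sampled rows outside $I$ can be dropped in a lower bound:

$$
\mathcal L_{\mathcal S}(\theta)\ge\mathcal L(\theta)+Z(\theta)-\sum_{i\notin I}\ell_i(\theta). \tag{9}
$$

Proposition 3.3 controls the last term. Proposition 3.2 controls $Z$ when $\tau$ is dominating. To compete with a distribution that works for any other reason, assume $\mathcal L^\star>0$ and define

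$$
\operatorname{err}(\tau,s_0)=\mathbb E\sup_{\theta\in\mathcal C}\Big(1-\frac{\mathcal L_{\mathcal S_0}(\theta)}{\mathcal L(\theta)}\Big)_+,
$$

where $\mathcal S_0$ consists of $s_0$ draws from $\tau$. In particular, $\operatorname{err}(\tau,s_0)\le\gamma$ if $\mathcal L_{\mathcal S_0}\ge(1-\gamma/2)\mathcal L$ on $\mathcal C$ with probability at least $1-\gamma/2$.

**Proposition 3.4.** *Let $\gamma\in(0,1]$, $s_0\ge\gamma^{-2}$ and $\operatorname{err}(\tau,s_0)\le\gamma$.*

1. *Every $\theta\in\mathcal C$ satisfies $\sum_i(\pi_i(\theta)-s_0\tau_i)_+\le\gamma$.*
2. *For any $q$ and any $s\ge4s_0/\gamma$, with probability at least $49/50$ we have $Z\ge-200\gamma\mathcal L$ on $\mathcal C$.*

*Proof.* See Appendix A.2. ∎

At $\theta^\star$ we have no useful variance bound. Instead we use an inequality of Feige (2006): if $X_1,\dots,X_s$ are independent, nonnegative and of mean one, then $\Pr(\sum_jX_j<s+1)\ge1/13$. For every $q$, it gives

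$$
\Pr\big(\mathcal L_{\mathcal S}(\theta^\star)\le(1+1/s)\mathcal L^\star\big)\ge1/13. \tag{10}
$$

These estimates combine into our main result.

**Theorem 3.2 (Main Result).** *Let $\varepsilon\in(0,1)$ and $\gamma=\varepsilon/2004$. Run Algorithm 1 for $T\ge\alpha^{-1}\log(2/\gamma)$ rounds. Each of the following holds with probability at least $1-e^{-T/400}$.*

**(a)** *Suppose that a $(K,\Lambda)$-dominating distribution exists. If*

$$
s\ge\frac{Cpk}{\varepsilon^2}\log\frac{2\kappa}{k}\qquad\text{and}\qquad\alpha\le\frac{\gamma}{4k},
$$

*then $\mathcal L(\widehat\theta)\le\mathcal L^\star+\varepsilon\Gamma$.*

**(b)** *Suppose that $\mathcal L^\star>0$ and that some distribution has $\operatorname{err}(\tau,s_0)\le\gamma$, where $s_0\ge\gamma^{-2}$. If $s\ge4s_0/\gamma$ and $\alpha\le\gamma/s_0$, then $\mathcal L(\widehat\theta)\le(1+\varepsilon)\mathcal L^\star$.*

*Proof.* In each case we choose a reference distribution and let $I_t$ and $Z_t$ be given by (7) in round $t$. We then define vectors $\nu_t$ for Proposition 3.3, and an event $E_t$ that has probability at least $49/50$ given the earlier rounds.

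*Case (a).* Let $\tau$ be dominating, and use the reference $\tau'=(\tau+\pi(\theta^\star))/2$. It is $(2K,2\Lambda)$-dominating, which changes $kH$ by at most a constant factor. Moreover,

$$
\ell_i(\theta)\le\ell_i(\theta^\star)+2R\Lambda\tau_i\le4\kappa\Gamma\tau_i'.
$$

Hence $\nu_{t,i}=\ell_i(\theta_t)/D(\theta_t)$ is at most $\min\{\pi_i(\theta_t),4k\tau'_i\}$, and Proposition 3.3 applies.

Let $E_t$ be the last conclusion of Proposition 3.2 for $\tau'$, with $q=q_t$, $B=800$ and $\delta=1/50$. The first inequality of (8) says that $\theta_t\in\mathcal G$. So if $E_t$ and (8) both hold, then (9) gives

$$
\mathcal L_{\mathcal S_t}(\theta_t)\ge\mathcal L(\theta_t)-801\gamma D(\theta_t).
$$

*Case (b).* Use the reference $\tau$, and take $\Gamma=\mathcal L^\star$, so that $D=\mathcal L$. Put $\nu_{t,i}=\min\{\pi_i(\theta_t),s_0\tau_i\}$. Let $E_t$ be the event in Proposition 3.4(2). By Proposition 3.4(1), condition (8) implies $\sum_{i\notin I_t}\pi_i(\theta_t)\le801\gamma$. So if $E_t$ and (8) both hold, then

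$$
\mathcal L_{\mathcal S_t}(\theta_t)\ge\mathcal L(\theta_t)-1001\gamma D(\theta_t).
$$

*Conclusion.* Call round $t$ successful if both $E_t$ and the event in (10) occur. Given the past, this has probability at least $1/13-1/50>1/20$. By the Azuma–Hoeffding inequality, more than $T/100$ rounds are successful, except with probability at most $\exp(-2(0.04)^2T)\le e^{-T/400}$.

In that case, Proposition 3.3 shows that some successful round satisfies (8). For this round, since $1/s\le\gamma$,

$$
\mathcal L(\theta_t)-1001\gamma D(\theta_t)\le\mathcal L_{\mathcal S_t}(\theta_t)\le\mathcal L_{\mathcal S_t}(\theta^\star)\le\mathcal L^\star+\gamma D(\theta_t).
$$

Now apply (6) and use $\mathcal L(\widehat\theta)\le\mathcal L(\theta_t)$. ∎

**Remark 3.2.** Under (4) for leverage scores, part (a) applies with $k=\min\{(p+1)/\beta,\kappa\}$. For constant $\delta$ it has the sample size of Theorem 3.1, and it needs $\mathcal O(k\varepsilon^{-1}\log(2/\varepsilon))$ rounds.

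Part (a) also applies to every problem with Lipschitz losses. Average the uniform distribution with those proportional to $\sup_\theta\pi_i(\theta)$ and to Lipschitz bounds $\lambda_i>0$ for $\ell_i$. The result is dominating with $K=3\sum_i\sup_\theta\pi_i(\theta)$ and $\Lambda=3\sum_i\lambda_i$.

The choices $\alpha=1/s$ and $T=\lceil s\log(2s)\rceil$ are valid in both parts whenever $s$ meets the stated bound. With them, the budget $s$ is the only input.

**Example 3.1 (Nearly Linear Sample Size).** Part (b) uses no Lipschitz bound, and it remains valid for $\mathcal C=\mathbb R^p$ when the minima exist. It gives a relative guarantee with $s$ nearly linear in $p$ whenever some distribution has $s_0$ nearly linear in $p$. Leverage scores in linear least squares are one instance.

For a nonlinear instance, suppose that some $\tau$ satisfies the Lipschitz condition in (5) and $\sum_i\pi_i(\theta)^2/\tau_i\le V$ on $\mathcal C$. Take $\Gamma=\mathcal L^\star$. The lower-tail bound for nonnegative variables (Maurer, 2003) gives

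$$
\Pr\big(\mathcal L_{\mathcal S_0}(\theta)\le(1-\gamma/4)\mathcal L(\theta)\big)\le e^{-s_0\gamma^2/(32V)}.
$$

A union bound over a net of mesh $\gamma\mathcal L^\star/(8\Lambda)$ shows that $s_0=\mathcal O(Vp\gamma^{-2}\log(\kappa/\gamma))$ suffices. Algorithm 1 thus succeeds with $s=\mathcal O(Vp\varepsilon^{-3}\log(2\kappa/\varepsilon))$, however small $\beta$ is.

### 3.4. Optimality

A single neuron already shows why a relative guarantee can need $p^2$ points. The example adapts the familiar complete bipartite obstruction to sparsifying directed graphs.

**Example 3.2 (One ReLU Neuron).** Let $d$ be even, $p=2d$ and $f_{ij}(u,v)=(v_j-u_i)_+$ for $1\le i,j\le d$. Let $\mathcal C$ consist of the following points:

- the point $\theta^\star=(0,\mathbf 1/(2\sqrt d))$, which has loss $d/4$;
- for each index $j_0$ and each set $J$ of $d/2$ indices, the point with $u=0$ on $J$, $u=2$ outside $J$, $v_{j_0}=1$, and $v_j=1/(4\sqrt d)$ for $j\ne j_0$. Its loss is at least $d/2$.

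At each point, the nonzero rows of the dual matrix form the incidence matrix of a complete bipartite graph with at least $d^2/2$ edges. Their scores are equal by symmetry, so (4) holds with uniform $\tau$ and $\beta=1/2$.

A nonempty set of at most $p^2/8$ rows misses some $J\times\{j_0\}$. The corresponding point has a smaller residual than $\theta^\star$ on every selected row. For any positive weights on these rows, the sampled solution therefore has loss at least $2\mathcal L^\star$.

The next theorem matches the dependence on all four parameters, with $\mathcal C$ a full ball.

**Theorem 3.3 (Lower Bound).** *Let $0<\beta\le1/2$, $0<\varepsilon\le c$, $\kappa\ge C$ and $k=\min\{(p+1)/\beta,\kappa\}$. Suppose that $k/\varepsilon\le e^{cp}$, and let $\mathcal C$ be the unit ball. There are a least-squares problem with continuously differentiable residuals and a distribution $\tau$ such that:*

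1. *$\mathcal C$ contains a minimizer of $\mathcal L$ over $\mathbb R^p$, and $\mathcal L^\star=1$.*
2. *The leverage scores satisfy (4), and the Lipschitz condition in (5) holds with $\Lambda=\kappa-1$.*
3. *If $w\ge0$ has fewer than $c\,\varepsilon^{-2}pk\log(2\kappa/k)$ nonzero entries, then some minimizer of $\sum_iw_if_i^2$ over $\mathcal C$ has full loss at least $1+2\varepsilon$.*

*Proof.* See Appendix A.3. ∎

The weights are arbitrary, so the bound covers dependent, adaptive and deterministic selection. Taking $\kappa$ constant shows that the rate $p/\varepsilon^2$ in Remark 3.1 is also optimal.

**Remark 3.3.** The number of rounds is optimal up to the factor $\log(2/\varepsilon)$ among schemes that see the losses only at their own solutions and use subproblems of size independent of $n$.

To see this, take parameters $\theta^\star,\theta^1,\dots,\theta^m$ with $m\ge1/\varepsilon$. Row 1 has loss $1$ at $\theta^\star$ and loss $1-\varepsilon$ elsewhere. For each $j$, a distinct randomly placed row has loss $3\varepsilon$ at $\theta^j$. All other losses vanish. Giving mass $1/3$ each to row 1, the hidden rows and the remaining rows shows that $K=9\varepsilon m$ is admissible.

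As $n\to\infty$, an unrevealed hidden row is absent from a given subproblem with probability tending to one. The solver may then return its $\theta^j$, which has full loss $1+2\varepsilon$. Each round reveals one hidden row, so at least $m\ge k/(9\varepsilon)$ rounds are needed.

## 4. Conclusions and Further Thoughts

Under the leverage score hypothesis of Rajmohan and Roosta, the optimal sample size is of order $\varepsilon^{-2}pk\log(2\kappa/k)$ in the range of Theorem 3.3. Knowing the scores reduces the number of rounds to one, but it does not reduce the worst-case size of a subproblem.

Like the original theorem, our results assume an exact solver for (2). Algorithm 1 evaluates all $n$ losses once per round, so it saves subproblem size rather than labels. Part (a) still uses a bounded constraint set. We do not know whether the factor $1/\varepsilon$ in part (b) can be removed.

## References

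Alishahi, M., Munteanu, A., Omlor, S., and Phillips, J. M. Optimal dimension-free sampling for regularized classification. arXiv:2605.23726, 2026.

Boucheron, S., Lugosi, G., and Massart, P. *Concentration Inequalities*. Oxford University Press, 2013.

Braverman, V., Feldman, D., and Lang, H. New frameworks for offline and streaming coreset constructions. arXiv:1612.00889, 2016.

Clarkson, K. L. Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM*, 1995.

Cohen, M. B., Lee, Y. T., Musco, C., Musco, C., Peng, R., and Sidford, A. Uniform sampling for matrix approximation. *ITCS*, 2015.

Cohen, M. B. and Peng, R. $\ell_p$ row sampling by Lewis weights. *STOC*, 2015.

Cover, T. M. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Transactions on Electronic Computers*, 1965.

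Feige, U. On sums of independent random variables with unbounded variance and estimating the average degree in a graph. *SIAM Journal on Computing*, 2006.

Feldman, V. Generalization of ERM in stochastic convex optimization: The dimension strikes back. *NeurIPS*, 2016.

Gajjar, A., Tai, W. M., Xu, X., Hegde, C., Li, Y., and Musco, C. Agnostic active learning of single index models with linear sample complexity. *COLT*, 2024.

In, C. W., Li, Y., Tai, W. M., and Wu, X. Active regression for single-index models with unknown link functions. arXiv:2608.01287, 2026.

Jambulapati, A., Lee, J. R., Liu, Y. P., and Sidford, A. Sparsifying generalized linear models. *STOC*, 2024.

Klein, P. and Young, N. E. On the number of iterations for Dantzig–Wolfe optimization and packing-covering approximation algorithms. *SIAM Journal on Computing*, 2015.

Langberg, M. and Schulman, L. J. Universal $\varepsilon$-approximators for integrals. *SODA*, 2010.

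Li, Y. and Tai, W. M. Near-optimal active regression of single-index models. *ICLR*, 2025.

Maalouf, A., Tukan, M., Braverman, V., and Rus, D. AutoCoreset: An automatic practical coreset construction framework. *ICML*, 2023.

Maurer, A. A bound on the deviation probability for sums of non-negative random variables. *Journal of Inequalities in Pure and Applied Mathematics*, 2003.

Orseau, L., Lattimore, T., and Legg, S. Soft-Bayes: Prod for mixtures of experts with log-loss. *ALT*, 2017.

Raj, A., Musco, C., and Mackey, L. Importance sampling via local sensitivity. *AISTATS*, 2020.

Rajmohan, P. P. and Roosta, F. Importance sampling for nonlinear models. *ICML*, 2025. arXiv:2505.12353.

Woodruff, D. P. Sketching as a tool for numerical linear algebra. *Foundations and Trends in Theoretical Computer Science*, 2014.

## A. Appendix

### A.1. Proof of Proposition 3.2

We use Bernstein's inequality in the following form. If $|X|\le b$ and $\mathbb EX^2\le v$, then the mean of $s$ independent copies of $X$ is within $\sqrt{2vy/s}+2by/s$ of $\mathbb EX$, except with probability at most $2e^{-y}$.

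Fix $j\ge1$ such that $\mathcal G_j=\{\theta\in\mathcal G:D(\theta)\le2^j\Gamma\}$ is nonempty. Put

$$
U=2^j\Gamma,\quad k_j=\min\{K,2^{2-j}\kappa\},\quad a=k_jU,\quad h_j=H+j+\log(1/\delta).
$$

Then $a\ge k\Gamma$. By (5), for $\theta,\theta'\in\mathcal G_j$,

$$
|\ell_i(\theta)-\ell_i(\theta')|\le\tau_i\min\{a,\Lambda\|\theta-\theta'\|\}.
$$

Let $\mathcal N_0=\{\theta_0\}\subseteq\mathcal G_j$. For $m\ge1$, let $\mathcal N_m$ be a maximal $(a4^{-m}/\Lambda)$-separated subset of $\mathcal G_j$. Comparing volumes gives

$$
|\mathcal N_m|\le(1+2\cdot4^m\kappa/k)^p\le e^{4mH}.
$$

Link each $\theta\in\mathcal N_m$ to a nearest $\theta'\in\mathcal N_{m-1}$, and put $\rho_m=a4^{1-m}$. For $i$ drawn from $q$, let $X=(\ell_i(\theta)-\ell_i(\theta'))/q_i$ if $i\in I$, and $X=0$ otherwise. Then

$$
|X|\le\frac{\rho_m}{\gamma},\qquad\mathbb EX^2\le\rho_m\sum_{i\in I}\frac{\tau_i}{q_i}\big(\ell_i(\theta)+\ell_i(\theta')\big)\le2BU\rho_m.
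$$

Apply Bernstein's inequality with $y=7mh_j$. The probability that some link at level $m$ fails is at most $2e^{4mH-7mh_j}\le\delta2^{-j-m-1}$. If no link fails, summing along chains gives

$$
|Z(\theta)-Z(\theta_0)|\le CU\Big(\sqrt{\frac{Bk_jh_j}{s}}+\frac{k_jh_j}{\gamma s}\Big) \tag{11}
$$

on $\bigcup_m\mathcal N_m$. By continuity, (11) holds on all of $\mathcal G_j$.

Under the additional hypothesis, $\ell_i(\theta_0)\le a\tau_i$. The estimate for $m=1$, with $\ell_i(\theta_0)$ in place of the difference, then bounds $|Z(\theta_0)|$ by the right side of (11). It fails with probability at most $\delta2^{-j-1}$. Over all $j$ and $m$, the failure probabilities sum to at most $\delta$.

It remains to bound $k_jh_j$ uniformly in $j$. With $J=\lceil\log_2(2\kappa/k)\rceil$, we have $k_j\le2k\min\{1,2^{J-j}\}$. Thus $jk_j\le2kJ$, and

$$
k_jh_j\le Ck(H+\log(1/\delta)).
$$

For the stated $s$, the right side of (11) is therefore at most $\gamma U/4$. Given one or two points of $\mathcal G$, choose the least $j\ge1$ for which $\mathcal G_j$ contains them. The largest of their values of $D$ is at least $U/2$. Both claims now follow from the triangle inequality. ∎

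### A.2. Proof of Proposition 3.4

For the first claim, fix $\theta$ and put $Y=\sum_{i\in\mathcal S_0}\pi_i(\theta)/(s_0\tau_i)$. Since $\mathbb EY=1$, we have $\mathbb E(Y-1)_+=\mathbb E(1-Y)_+\le\gamma$. The function $x\mapsto(x-1)_+$ is superadditive on $[0,\infty)$, so

$$
\mathbb E(Y-1)_+\ge s_0\sum_i\tau_i\Big(\frac{\pi_i(\theta)}{s_0\tau_i}-1\Big)_+=\sum_i(\pi_i(\theta)-s_0\tau_i)_+.
$$

For the second claim, define $\Psi(v)=\sup_\theta\langle v,\pi(\theta)\rangle_+$. This function is convex and positively homogeneous.

We turn $\mathcal S$ into a sample from $\tau$. Independently for each draw $i$ of $\mathcal S$, produce at most one output, as follows:

- if $i\in I$, output $i$ with probability $\gamma\tau_i/(2q_i)$;
- for each $j\notin I$, output $j$ with probability $\gamma\tau_j/2$, whatever $i$ is.

These probabilities sum to at most one. Unconditionally, each index $j$ is output with probability $\gamma\tau_j/2$. Hence the number $M$ of outputs is binomial with mean $\mu=\gamma s/2\ge2s_0$. Given $M$, the outputs are independent draws from $\tau$.

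Let $N_j$ count the outputs equal to $j$, and put $v_j=1-N_j/(\mu\tau_j)$. For $j\notin I$ we have $\mathbb E[v_j\mid\mathcal S]=0$. For $j\in I$ we have $\mathbb E[v_j\mid\mathcal S]=1-n_j/(sq_j)$, where $n_j$ is the multiplicity of $j$ in $\mathcal S$. By Jensen's inequality,

$$
\mathbb E\sup_\theta\big(-Z(\theta)/\mathcal L(\theta)\big)_+=\mathbb E\,\Psi\big(\mathbb E[v\mid\mathcal S]\big)\le\mathbb E\,\Psi(v).
$$

Always $\Psi(v)\le1$, and Chebyshev's inequality gives $\Pr(M<s_0)\le4/\mu$. When $M\ge s_0$, write

$$
v=\Big(1-\frac M\mu\Big)\mathbf 1+\frac M\mu v',\qquad v'_j=1-\frac{N_j}{M\tau_j}.
$$

The vector $v'$ is the average of the corresponding vectors for all subsets of $s_0$ outputs. By convexity, $\mathbb E[\Psi(v')\mid M]\le\operatorname{err}(\tau,s_0)\le\gamma$. Therefore

$$
\mathbb E\,\Psi(v)\le4/\mu+\mu^{-1/2}+\gamma\le4\gamma.
$$

Markov's inequality completes the proof. ∎

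### A.3. Proof of Theorem 3.3

We hide exponentially many bad solutions in separated directions, as Feldman (2016) does. Their losses come from random sign patterns that defeat all sparse weightings, in the spirit of Klein and Young (2015). The construction must also keep every dual matrix within (4).

Put $H=p\log(2\kappa/k)$ and

$$
b=\Big\lfloor\frac k{256}\Big\rfloor,\quad h=\Big\lfloor\frac H{20}\Big\rfloor,\quad r=\Big\lfloor\frac1{(64\varepsilon)^2}\Big\rfloor,\quad m=2hr,\quad N=bm,\quad\rho=\frac k{8\kappa}.
$$

For small $c$ and large $C$, the hypotheses force $p$ and $k$ to be large. Thus $b\ge2$, $h\ge1$, $r\ge1$, and $N$ is at least an absolute constant times $kH/\varepsilon^2$.

**Sign patterns.** We claim that there is a set $\Xi\subseteq\{\pm1\}^m$ of size at most $2m^2\,11^h$ with the following property. For every probability vector $\omega\in\mathbb R^m$ with at least $m/2$ zeros, some $\xi\in\Xi$ satisfies

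$$
\langle\omega-\mathbf 1/m,\ \xi\rangle\le-16\varepsilon. \tag{12}
$$

Fix $\omega$, split $m/2$ of its zero coordinates into $h$ groups of size $r$, and draw $\xi$ uniformly. A sum of $r$ independent signs has fourth moment at most $3r^2$. By the Paley–Zygmund inequality and symmetry, it is at least $\sqrt r/2$ with probability at least $3/32>1/11$.

If this happens in every group, those coordinates contribute at most $-1/(4\sqrt r)\le-16\varepsilon$ to the left side of (12). The remaining contribution is independent and symmetric. So (12) has probability at least $11^{-h}/2$.

Halfspaces cut out at most $2^{m^2}$ subsets of $\{\pm1\}^m$ (Cover, 1965). A collection of $2m^2\,11^h$ independent sign vectors misses a given subset of the form (12) with probability at most $e^{-m^2}$. A union bound proves the claim. Finally, add $\mathbf 1$ to $\Xi$.

**The residuals.** Divide $N$ main rows into $b$ blocks of size $m$. For each block $j$ and each $\xi\in\Xi$, let $z_{(j,\xi)}\in\mathbb R^N$ vanish outside block $j$, and on that block let it equal

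$$
b\Big((1+2\varepsilon)\mathbf 1+\tfrac14(\xi-\bar\xi\,\mathbf 1)\Big),
$$

where $\bar\xi$ is the mean of $\xi$. Its $N$ entries lie in $[0,2b]$ and have mean $1+2\varepsilon$. Also let $z_\star=\mathbf 1$. We index all these vectors by $a$. Their number is at most $4bm^2\,11^h$, and for small $c$,

$$
\log(4bm^2\,11^h)\le4cp+2\log H+0.12H\le H/3.
$$

Write $\theta=(u,v)\in\mathbb R^{p_1}\times\mathbb R^{p_2}$, with $p_1=\lceil p/2\rceil$ and $p_2=\lfloor p/2\rfloor$. By comparing volumes, the unit ball of $\mathbb R^{p_1-1}$ contains at least $(4\rho)^{-(p_1-1)}\ge e^{H/3}$ points at mutual distance at least $4\rho$. Lifting them to a hemisphere gives a unit vector $u_a\in\mathbb R^{p_1}$ for each $a$, with the same separation.

Put $\psi_a(u)=(1-\|u-u_a\|^2/\rho^2)_+^2$. These bumps are continuously differentiable, have disjoint supports, and satisfy $\|\nabla\psi_a\|\le2/\rho$. Define

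$$
f_i(\theta)=\frac1{\sqrt N}\Big(\sqrt{2b}+\sum_a\psi_a(u)\big(\sqrt{z_{a,i}}-\sqrt{2b}\big)\Big)\quad(i\le N),\qquad f_{N+j}(\theta)=\frac{v_j}{\sqrt{p_2}}\quad(j\le p_2).
$$

Let $\tau_i=1/(2N)$ on the main rows and $\tau_i=1/(2p_2)$ on the others.

Within a bump, every main loss is smallest at the center, where it equals $z_{a,i}/N$. Outside all bumps, $\mathcal L\ge2b$. Hence $(u_\star,0)$ is a global minimizer with loss $1$, and $\mathcal L\ge1+2\varepsilon$ wherever $\psi_\star=0$. This proves claim 1.

**The hypotheses.** On $\mathcal C$, the gradient of $f_i^2/\tau_i$ has norm at most $16b/\rho\le\kappa/2$ for a main row, and at most $4$ for the others. So $\Lambda=\kappa-1$ is admissible.

If a ray from the origin with unit direction $e$ meets $\{\psi_a>0\}$, then $\|e-u_a\|<2\rho$. Each ray therefore meets at most one bump. It follows that the column space of $\widehat{\mathbf F}(\theta)$ is $W\oplus\mathbb R^{p_2}$, where $W\subseteq\operatorname{span}\{\mathbf 1,y\}$ and $y$ is the entrywise square root of a single $z_a$. In particular, its rank is at least $p_2$.

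If $a=\star$, the main rows have $\mathbf P_{ii}\le1/N$. Otherwise $y$ has entries in $[0,\sqrt{2b}]$, is supported on $N/b\le N/2$ rows, and has $\|y\|^2\ge N$. Thus $\|y-\bar y\,\mathbf 1\|^2\ge N/2$, and

$$
\mathbf P_{ii}\le\frac1N+\frac{(y_i-\bar y)^2}{\|y-\bar y\,\mathbf 1\|^2}\le\frac{5b}N.
$$

Since $b\le(p+1)/(256\beta)$, the main rows satisfy $\tau_i(\theta)\le(10b/p_2)\tau_i\le\tau_i/\beta$. The other rows satisfy $\tau_i(\theta)\le1/p_2\le\tau_i/\beta$. This proves claim 2.

**Sparse weights fail.** Let $w\ge0$ have fewer than $N/4$ nonzero entries. If $w$ vanishes on the main rows, then $\theta=0$ minimizes the weighted loss, and its full loss is $2b$.

Otherwise, scale $w$ so that the main weights sum to $N$. The weighted loss is then at least $1$ wherever $\psi_\star>0$. It suffices to find another center with weighted loss below $1$, since every minimizer then has $\psi_\star=0$.

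Let $W_j$ be the average weight in block $j$, so that the $W_j$ have mean $1$. If some $W_j<1-2\varepsilon$, then the center indexed by $(j,\mathbf 1)$ has weighted loss $W_j(1+2\varepsilon)<1$.

Otherwise the numbers $W_j-1+2\varepsilon$ are nonnegative with mean $2\varepsilon$. So fewer than half of the blocks have $W_j>1+2\varepsilon$. Also, fewer than half contain more than $m/2$ nonzero weights. Choose a block $j$ in neither group. Let $\omega$ be its weights normalized to sum to one, and choose $\xi$ as in (12). The center indexed by $(j,\xi)$ has weighted loss

$$
W_j\Big(1+2\varepsilon+\tfrac14\langle\omega-\mathbf 1/m,\xi\rangle\Big)\le(1+2\varepsilon)(1-2\varepsilon)<1.
$$

This proves claim 3. ∎
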